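# A Three-Step Sequential Programming Method with a Local Rate of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential programming (SP) method of Ito and Kunisch minimizes the original cost over a linearization of the equality constraint and then takes a damped step. They proved linear convergence for small Lagrange multipliers. We keep the subproblem and replace the damped step by a fixed affine combination of the last three iterates and subproblem solutions.

We assume a convex, possibly non-smooth cost, a Lipschitz stable linearized problem, and a constraint that is twice differentiable at the solution. The curvature of the constraint, weighted by the multiplier and the stability constant, must lie in a known interval $[-a,b]$ with $0\le a<1$ and arbitrary $b\ge0$. With $\kappa=(1+b)/(1-a)$, the method converges locally with rate $(9\sqrt\kappa-1)/(9\sqrt\kappa+1)$, in Hilbert space and without strict complementarity.

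On this class, no deterministic method with one linearization per iteration improves on the order $\sqrt\kappa$. Among updates with constant coefficients and arbitrary nearby starting values, three steps are necessary. For large $\kappa$, the best worst-case number of iterations per digit is of order $\kappa$ for one step, $\kappa^{3/4}$ for two steps, and $\kappa^{1/2}$ for three or more.

**Key words:** Sequential linearization, multistep methods, acceleration, non-smooth optimization, lower bounds.

## 1 Introduction

This paper determines how fast the SP method of Ito and Kunisch [IK] can be made if its subproblem is left unchanged. Their main result, [IK, Proposition 2.1], requires $r=cL|\lambda^*|<1$. Here $c$ is a stability constant of the subproblem, $L$ is a Lipschitz constant of the derivative of the constraint, and $\lambda^*$ is the multiplier. With damping parameter $\alpha$, they obtain local rates arbitrarily close to $1-\alpha(1-r)$.

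We work with a convex cost, with the stronger stability condition (H2') of [IK], and with a constraint that has a second derivative at the solution. Let $K$ be this derivative paired with $\lambda^*$. The smallness condition is replaced by $-a\le cK\le b$ with $a<1$, which holds with $a=b=r$ in the case above. For a quadratic cost plus any convex term, it follows from the usual coercivity condition on the kernel of the linearized constraint. Theorem 2.1 gives an explicit three-step update, depending only on $a$ and $b$, with the local rate

$$\frac{9\sqrt\kappa-1}{9\sqrt\kappa+1},\qquad \kappa=\frac{1+b}{1-a}.$$

Thus large multipliers are admitted, and as $r\to1$ the gap $1-r$ is replaced by a multiple of $\sqrt{1-r}$.

We mention only the closest earlier work. Contraction estimates for sequential convex programming are given in [TSD]. In finite dimensions and under strict complementarity, the exact rate of the undamped iteration is found in [MBD], and Anderson acceleration is analyzed in [FKBD]. In that setting the iteration map is differentiable, and the classical two-step method [P] already gives the order $\sqrt\kappa$.

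If $K$ is semidefinite, Fenchel or Toland duality turns the limiting iteration into a gradient method, compare [B], and the methods of [N, VFL] apply to it. Accelerated proximal methods [BT] apply to the limiting problem if one may change the subproblem by a proximal term in a suitable known metric.

These arguments do not cover the unchanged subproblem when the iteration map is non-smooth and $K$ is indefinite. Both features arise in bilinear control with control bounds. Proposition 3.1 shows that the difficulty is real: no two-step update with constant coefficients attains the order $\sqrt\kappa$ uniformly. This includes the heavy ball, Nesterov and triple momentum updates.

Our convergence criterion adapts known tools from control theory. These are the inequalities of Zames and Falb [ZF], in the exponentially weighted form of [LRP, F], and the continuation argument of [MR]. Their use in designing gradient methods is developed in [SE]. The new parts are the construction in Section 2.3 and the obstruction in Section 3.1.

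Section 2 contains the method and its analysis, Section 3 the lower bounds, and Section 4 an application.

## 2 Sequential programming with memory

Let $X$ and $Y$ be real Hilbert spaces and consider

$$\min F(x)\quad\text{subject to}\quad E(x)=0,\quad x\in\mathcal C. \tag{P}$$

The set $\mathcal C$ is closed and convex, $F:X\to\mathbb R$ is convex and continuous, and $E:X\to Y$ has a locally Lipschitz continuous derivative. Put $f=F+I_{\mathcal C}$, where $I_{\mathcal C}$ is the indicator function. Let $x^*$ be a solution with multiplier $\lambda^*$, so that $0\in\partial f(x^*)+E'(x^*)^*\lambda^*$.

We write $T(\xi)$ for the solution of the SP subproblem

$$\min_{x\in\mathcal C}F(x)\quad\text{subject to}\quad E(\xi)+E'(\xi)(x-\xi)=0. \tag{2.1}$$

**Algorithm: $m$-step sequential programming**

1. Choose real coefficients with $\sum_{j=0}^{m-1}(\alpha_j+\beta_j)=1$. Choose $x_0,\dots,x_{m-1}$ and compute $T(x_j)$ for $j<m-1$.
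2. Given $x_n$ with $n\ge m-1$, solve (2.1) for $T(x_n)$.
3. Set
$$x_{n+1}=\sum_{j=0}^{m-1}\big(\alpha_jT(x_{n-j})+\beta_jx_{n-j}\big) \tag{2.2}$$
and return to Step 2.

Each iteration uses one linearization and one subproblem. Algorithm 1 of [IK] has $m=1$. The linearization points $x_n$ may leave $\mathcal C$, but the points $T(x_n)$ do not.

We say that the method *converges locally with rate* $\rho\in(0,1)$ if, for all starting values in some neighborhood of $x^*$, it is well defined and

$$|x_n-x^*|\le M\rho^n\max_{j<m}|x_j-x^*|.$$

The neighborhood and the constant $M$ may depend on the problem.

We make three assumptions.

**(H1)** For $\Delta=(\Delta_1,\Delta_2)$ near $0$ in $X\times Y$, the system

$$\Delta_1\in\partial f(x)+E'(x^*)^*\lambda,\qquad E'(x^*)(x-x^*)=\Delta_2 \tag{2.3}$$

has a unique solution $(x(\Delta),\lambda(\Delta))$, which is Lipschitz continuous in $\Delta$. We let $c>0$ be a Lipschitz constant of $\Delta_1\mapsto x(\Delta_1,0)$.

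**(H2)** The map $x\mapsto E'(x)^*\lambda^*$ has a Fréchet derivative $K$ at $x^*$.

**(H3)** There are $0\le a<1$ and $b\ge0$ such that

$$-a|h|^2\le c\,(Kh,h)\le b|h|^2\quad\text{for all }h\in X.$$

As a second derivative, $K$ is self-adjoint. The algorithm does not involve the inner product of $X$, so the assumptions need only hold for some equivalent inner product. We denote the resulting class of problems by $\mathcal P(a,b)$ and set

$$\mu=1-a,\qquad\Lambda=1+b,\qquad\kappa=\Lambda/\mu.$$

**Remark 2.1.** Suppose that (H1) and (H2) hold, and that $F(x)-\frac12(Hx,x)$ is convex for a bounded self-adjoint operator $H$ which is coercive on $\ker E'(x^*)$. If $H+K$ is also coercive there, then

$$-a_0H\le K\le b_0H\quad\text{on }\ker E'(x^*)$$

for some $0\le a_0<1$ and $b_0\ge0$. We claim that the problem belongs to $\mathcal P(a,b)$ for all $a\in(a_0,1)$ and $b>b_0$.

By (H1), $E'(x^*)$ is surjective. Hence a bounded quadratic form that is coercive on its kernel becomes coercive on $X$ when a large multiple of $|E'(x^*)h|^2$ is added. Apply this to $H$, $aH+K$ and $bH-K$, and use $(Hh,h)+t|E'(x^*)h|^2$ with large $t$ as the squared norm. In this norm $f$ is $1$-strongly convex on $x^*+\ker E'(x^*)$. So we may take $c=1$, and (H3) follows.

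### 2.1 The subproblem near the solution

Let $\xi=x^*+e$. The optimality system of (2.1) is (2.3) with

$$\Delta_1=(E'(x^*)-E'(\xi))^*\lambda,\qquad \Delta_2=(E'(x^*)-E'(\xi))(x-x^*)+E'(\xi)e-E(\xi).$$

On the closed unit ball about $(x^*,\lambda^*)$, this function of $(x,\lambda)$ has size $O(|e|)$ and Lipschitz constant $O(|e|)$. For small $e$, (H1) and Banach's fixed point theorem give exactly one solution $(\bar x,\bar\lambda)$ in the ball. Its distance from $(x^*,\lambda^*)$ is $O(|e|)$.

By convexity, $\bar x$ solves (2.1). The solutions of (2.1) form a convex set and share the multiplier $\bar\lambda$, so $\bar x$ is the only one. At $(\bar x,\bar\lambda)$ we have $\Delta_1=-Ke+o(|e|)$ and $\Delta_2=O(|e|^2)$. Therefore

$$T(x^*+e)=x^*+S(-cKe)+o(|e|),\qquad S(u):=x(u/c,0)-x^*.$$

On a ball about $0$, the map $S$ is nonexpansive, and $S(u)$ is a subgradient at $u$ of the convex function

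$$g(u)=\sup\{(u,h)-cf(x^*+h):h\in\ker E'(x^*)\}.$$

Hence $S=\nabla g$ on this ball.

Let $\mathcal B$ be the concentric ball with one third of the radius. For $u,u'\in\mathcal B$ put $y=S(u)$, $y'=S(u')$ and $u''=u+y'-y$. The point $u''$ lies in the larger ball, so

$$g(u')+(y',u''-u')\le g(u'')\le g(u)+(y,y'-y)+\tfrac12|y'-y|^2.$$

With $\phi_u=(u,y)-g(u)+g(0)-\frac12|y|^2$, the outer inequality becomes

$$\phi_{u'}\ge\phi_u+(u-y,y'-y).$$

As in convex interpolation [THG], define

$$\phi(h)=\sup_{u\in\mathcal B}\{\phi_u+(u-S(u),h-S(u))\}.$$

Then $\phi(S(u))=\phi_u$ and $u-S(u)\in\partial\phi(S(u))$. In other words, $S$ agrees on $\mathcal B$ with $\operatorname{prox}_\phi=(I+\partial\phi)^{-1}$. Taking $u=0$ gives $\phi\ge0=\phi(0)$. This proves the following lemma.

**Lemma 2.1.** *Under* (H1) *and* (H2), *problem* (2.1) *has a unique solution for $\xi$ near $x^*$, with a multiplier $\lambda^*+O(|\xi-x^*|)$. There is a convex lower semicontinuous function $\phi:X\to[0,\infty]$ with $\phi(0)=0$ such that*

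$$T(x^*+e)=x^*+\operatorname{prox}_\phi(-cKe)+o(|e|).$$

### 2.2 A convergence criterion

To the update (2.2) we associate

$$P(z)=\sum_{j=0}^{m-1}\alpha_jz^{m-1-j},\qquad Q(z)=z^m-\sum_{j=0}^{m-1}\beta_jz^{m-1-j},\qquad G=P/Q.$$

The coefficients sum to one exactly when $P(1)=Q(1)$.

Fix $\rho\in(0,1)$. We call a real Laurent series $N(z)=N_0-\sum_{j\ne0}N_jz^j$ *admissible* if $N_j\ge0$ for $j\ne0$ and the series converges to nonnegative values at $z=1$ and $z=\rho^2$. Assume that the zeros of $Q$ lie in $|z|<\rho$ and that, for some admissible $N$,

$$\operatorname{Re}\big[\overline{N(z)}\,(1+kG(z))\big]>0\quad\text{for }|z|=\rho,\ k\in[-a,b]. \tag{2.4}$$

Let $\delta_0>0$ be the minimum of the left-hand side.

For sequences in $X$, extended by zero to $n<0$, put

$$\langle v,y\rangle=\sum_n\rho^{-2n}(v_n,y_n),\qquad\|y\|^2=\langle y,y\rangle.$$

We write $\|y\|_l$ when the sum is restricted to $n\le l$. The variable $z$ acts as the shift $(zy)_n=y_{n+1}$. Through its expansion at infinity, $G$ acts as a convolution in which $(Gy)_n$ depends only on $y_0,\dots,y_{n-1}$. Thus $\|Gy\|_{l+1}\le\Gamma\|y\|_l$, where $\Gamma=\max_{|z|=\rho}|G|$.

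For $t\in[0,1]$ and a sequence $d$, consider the recursion

$$y_n=\operatorname{prox}_\phi\big(d_n-tcK(Gy)_n\big),\qquad n\ge0. \tag{2.5}$$

*Step 1: an a priori bound.* Suppose that $\|d\|$ and $\|y\|$ are finite, and put $v=d-y-tcKGy$. For all integers $n$ we have $v_n\in\partial\phi(y_n)$, and hence $0\le\phi(y_n)\le(v_n,y_n)$. It follows that

$$\begin{aligned}(v_n,(Ny)_n)&=N(1)(v_n,y_n)+\sum_{j\ne0}N_j(v_n,y_n-y_{n+j})\\&\ge N_0\phi(y_n)-\sum_{j\ne0}N_j\phi(y_{n+j}).\end{aligned}$$

Multiplying by $\rho^{-2n}$ and summing gives

$$\langle v,Ny\rangle\ge N(\rho^2)\sum_n\rho^{-2n}\phi(y_n)\ge0.$$

Let $\hat y(z)=\sum y_nz^{-n}$ on $|z|=\rho$, with values in the complexification of $X$. By (H3), $t(cK\hat y,\hat y)=k|\hat y|^2$ for a real number $k=k(z)\in[-a,b]$. Parseval's identity and (2.4) now give

$$\delta_0\|y\|^2\le\langle y+tcKGy,Ny\rangle\le\langle d,Ny\rangle.$$

Consequently $\|y\|\le\gamma\|d\|$, where $\gamma=\delta_0^{-1}\max_{|z|=\rho}|N|$ is independent of $t$.

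*Step 2: continuation in $t$.* Call $t$ stable if $\|d\|<\infty$ implies $\|y\|<\infty$ in (2.5). For stable $t$, we can apply Step 1 with $d$ cut off after index $l$. This gives

$$\|y\|_l\le\gamma\|d\|_l\quad\text{for all }d\text{ and }l. \tag{2.6}$$

The value $t=0$ is stable, since $|\operatorname{prox}_\phi(u)|\le|u|$. Let $t$ be stable and $|t'-t|\,\gamma c\|K\|\Gamma\le\frac12$. A solution for $t'$ is a solution for $t$ with input $d+(t-t')cKGy$. By (2.6), it satisfies $\|y\|_l\le2\gamma\|d\|_l$ for all $l$, so $t'$ is stable. After finitely many such steps we obtain (2.6) for $t=1$.

*Step 3: the nonlinear iteration.* Put $e_n=x_n-x^*$ and $\bar e=\max_{j<m}|e_j|$. Given $\delta>0$, Lemma 2.1 provides a neighborhood of $x^*$ in which

$$T(x_n)-x^*=y_n+r_n,\qquad y_n=\operatorname{prox}_\phi(-cKe_n),\qquad|r_n|\le\delta|e_n|.$$

Suppose that $x_0,\dots,x_l$ lie in this neighborhood, with $l\ge m-1$. Up to index $l+1$, (2.2) gives

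$$e=G(y+r)+e^0,$$

where $e^0$ solves the homogeneous recursion with characteristic polynomial $Q$. Its first $m$ terms are $O(\bar e)$, and so $\|e^0\|\le M_0\bar e$.

The sequence $y$ solves (2.5) with $t=1$ and $d=-cK(Gr+e^0)$. Hence (2.6) yields

$$\|e\|_{l+1}\le(1+\Gamma\gamma c\|K\|)\big(\Gamma\delta\|e\|_l+M_0\bar e\big).$$

Fix $\delta$ so that the coefficient of $\|e\|_l$ is at most $\frac12$. Then $\|e\|_{l+1}\le M\bar e$, with $M$ independent of $l$. For small $\bar e$, the point $x_{l+1}$ again lies in the neighborhood. Induction gives $|e_n|\le M\rho^n\bar e$ for all $n$, and the criterion is established.

**Proposition 2.1.** *Assume* (H1)–(H3). *If the zeros of $Q$ lie in $|z|<\rho$ and* (2.4) *holds for an admissible $N$, then the method converges locally with rate $\rho$.*

### 2.3 Construction of the update

We construct the three-step update together with two auxiliary two-step updates. Choose the parameters from one row of the following table.

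| $m$ | $\omega$ | $\varepsilon$ | $\nu$ |
|---|---|---|---|
| 3 | $1/(3\sqrt\Lambda)$ | $\omega\sqrt\mu/3$ | $\omega$ |
| 2 | $1/(3\sqrt\Lambda)$ | $\omega\mu/9$ | $0$ |
| 2 | $1/(9\Lambda)$ | $\omega\sqrt\mu/3$ | $1$ |

In each row $\omega\le1/(3\sqrt\Lambda)$ and $\varepsilon\le\omega\sqrt\mu/3$, and

$$4\varepsilon^2\Big(1+\frac{\omega}{\nu+\varepsilon}\Big)\le\frac89\mu\omega^2,\qquad4\omega(\omega+\nu)\le\frac8{9\Lambda}. \tag{2.7}$$

Set

$$\rho=\frac{1-\varepsilon}{1+\varepsilon},\quad\theta=\rho\,\frac{1-\omega}{1+\omega},\quad A=\frac{(\omega-\varepsilon)^2}{1-\varepsilon},\quad B=\frac{(1-\omega)^2}{1-\varepsilon},\quad D=1-B.$$

Then $0<\theta<\rho^2$, $A\le\omega^2$ and $0<D\le2\omega$. Let $(A',B')$ solve the nonsingular linear system

$$A'=A+2\varepsilon^2\Big(\frac D{\nu+\varepsilon}+\frac{B+B'}{1+\varepsilon}\Big),\qquad B'=\frac{2A'}{1+\varepsilon}+\frac{2D\nu}{1+\nu}. \tag{2.8}$$

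*Bounds on $A'$ and $B'$.* On the rectangle

$$A\le A'\le A+\tfrac89\mu\omega^2,\qquad0\le B'\le\tfrac8{9\Lambda}$$

we have $A'\le2\omega^2$ and $B+B'\le2$. By (2.7), the right-hand side of (2.8) maps the rectangle into itself, so the solution lies in it.

The Cauchy–Schwarz inequality gives $\sqrt{8a}+\sqrt\mu\le3$ and $\sqrt{8b}+1\le3\sqrt\Lambda$. These imply

$$\tfrac89a\omega^2\le(\omega-\varepsilon)^2\le A,\qquad\tfrac{8b}{9\Lambda}\le(1-\omega)^2\le B.$$

Since $a+\mu=1$, we conclude that

$$0\le aA'\le A,\qquad0\le bB'\le B. \tag{2.9}$$

*The coefficients.* Introduce the variable $s=(z-\rho)/(z+\rho)$. It maps the circle $|z|=\rho$ to the imaginary axis, $z=1$ to $s=\varepsilon$, and $z=\infty$ to $s=1$. Define

$$W(s)=\frac{(\omega+s)^2}{(1+s)(\varepsilon+s)}=\frac A{\varepsilon+s}+D+\frac{Bs}{1+s},$$

$$U(s)=\frac{A'}{\varepsilon+s}+\frac{D\nu}{\nu+s}-\frac{B's}{1+s},\qquad G(z)=\frac{U(s)}{W(s)}.$$

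The middle term of $U$ is absent if $\nu=0$.

The equations (2.8) say that $U(\varepsilon)=W(\varepsilon)$ and $U(1)=0$. Equivalently, $G(1)=1$ and $G(\infty)=0$. Moreover, $(\omega+s)^mU/W$ is a polynomial in $s$ of degree at most $m$, and $s=-\omega$ corresponds to $z=\theta$. Thus $G=P/Q$ with

$$Q(z)=(z-\theta)^m,\qquad\deg P<m,\qquad P(1)=Q(1).$$

This defines an $m$-step update. For the first row of the table it reads

$$x_{n+1}=3\theta x_n-3\theta^2x_{n-1}+\theta^3x_{n-2}+\alpha_0T(x_n)+\alpha_1T(x_{n-1})+\alpha_2T(x_{n-2}), \tag{2.10}$$

where

$$\begin{aligned}(1+\omega)^3(\alpha_0z^2+\alpha_1z+\alpha_2)={}&2z(z+\rho)\big[A'(1+\omega)(z-\theta)+D\omega(1+\varepsilon)(z-\rho^2)\big]\\&-B'(1+\varepsilon)(1+\omega)(z-\rho)(z-\rho^2)(z-\theta).\end{aligned}$$

*Verification of (2.4).* Put $\vartheta=\theta/\rho^2<1$ and

$$N(z)=\frac{1+\varepsilon}2\,\frac{(1-\vartheta z)(z-\rho^2)}{z-\theta}=\frac{(\omega-s)(\varepsilon+s)}{(1-s)(\omega+s)}.$$

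This function is the sum of a constant, a negative multiple of $z$, and a negative multiple of $1/(z-\theta)$. In addition, $N(1)>0$ and $N(\rho^2)=0$. Its expansion in $|z|>\theta$ is therefore admissible.

For $s=i\tau$ with real $\tau$, we have

$$\overline N\,(1+kG)=\frac{\varepsilon^2+\tau^2}{\omega^2+\tau^2}\left[\frac{A+kA'}{\varepsilon+s}+D\Big(1+\frac{k\nu}{\nu+s}\Big)+\frac{(B-kB')s}{1+s}\right].$$

Let $k\in[-a,b]$. By (2.9), the first and third terms in the bracket have nonnegative real part. The second has real part at least $D\mu$. The whole expression thus has real part at least $D\mu\varepsilon^2/\omega^2$, and by continuity this also holds at $z=-\rho$.

Proposition 2.1 applies. Inserting the values of $\varepsilon$ and using Lemma 2.1, we arrive at the main result.

**Theorem 2.1.** *Let $F$ be convex and continuous, let $E'$ be locally Lipschitz continuous, and assume* (H1)–(H3). *Then the SP method with the update* (2.10) *converges locally with rate*

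$$\rho=\frac{9\sqrt\kappa-1}{9\sqrt\kappa+1}.$$

*The subproblem solutions $T(x_n)$ and the multipliers of Lemma 2.1 converge to $x^*$ and $\lambda^*$ with the same rate.*

*There is also a two-step update which converges locally with rate $(27-\chi)/(27+\chi)$, where*

$$\chi=\max\Big\{\frac\mu{\sqrt\Lambda},\frac{\sqrt\mu}\Lambda\Big\}.$$

### 2.4 Comparison to the damped update

For $m=1$ and $\alpha_0=\alpha$ we have

$$1+kG(z)=\frac{z-1+\alpha(1+k)}{z-1+\alpha}.$$

Suppose that

$$\max\{|1-\alpha\mu|,|1-\alpha\Lambda|\}<\rho<1. \tag{2.11}$$

Then the zero and the pole lie in $(-\rho,\rho)$. The image of $|z|=\rho$ is a point or a circle symmetric about the real axis, and it meets that axis at the positive values $1+kG(\pm\rho)$. Hence (2.4) holds with $N=1$, and the damped method has every rate satisfying (2.11).

For $a=b=r$ and $0<\alpha\le1$, the left-hand side of (2.11) is $1-\alpha(1-r)$, as in [IK]. In general, its minimum over $\alpha$ is $(\kappa-1)/(\kappa+1)$.

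**Remark 2.2.** Because of the factor $9$, the bound for (2.10) is better than (2.11) only for large $\kappa$. A longer memory, however, improves on the rate $r$ for every $a=b=r\in(0,1)$. Put

$$\rho_0=\tan(\pi r/4)<r,\qquad G(z)=\frac4{\pi r}\arctan\frac{\rho_0}z.$$

Then $G(1)=1$. Since $|\operatorname{Re}\arctan\zeta|<\pi/4$ for $|\zeta|<1$, condition (2.4) holds with $N=1$ for every $\rho\in(\rho_0,1)$. It persists if the series of $G$ is truncated sufficiently late and rescaled so that $G(1)=1$. Thus every rate above $\tan(\pi r/4)$ is attained by some update (2.2).

## 3 Lower bounds

Let $R_m(a,b)$ be the infimum of the rates which a single update (2.2) attains on all problems in $\mathcal P(a,b)$. We use test problems in the variable $x=(u,t)$, with $t\in\mathbb R$:

$$\min\ \phi(u)+\tfrac12|u|^2+t\quad\text{subject to}\quad\tfrac12(Ju,u)-t=0. \tag{3.1}$$

Here $\phi$ is convex and continuous, and $J$ is self-adjoint with $-a\le J\le b$.

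Such a problem has a unique solution, with $\lambda^*=1$, and eliminating $t$ from (2.3) proves (H1). With the squared norm $|u|^2+|E'(x^*)h|^2$ for $h=(u,t)$, we can take $c=1$, and $(Kh,h)=(Ju,u)$. Hence (3.1) belongs to $\mathcal P(a,b)$. The $u$-component of $T(u,t)$ is $\operatorname{prox}_\phi(-Ju)$.

For scalar $u$, $\phi=0$ and $J=k$, the update is a linear recursion with characteristic polynomial $Q+kP$. A method with rate $\rho$ must therefore satisfy

$$Q(z)+kP(z)\ne0\quad\text{for }|z|>\rho,\ k\in[-a,b]. \tag{3.2}$$

Together with Section 2.4, this gives $R_1(a,b)=(\kappa-1)/(\kappa+1)$.

### 3.1 Two-step updates

We show that $(1-R_2)/\chi$ is bounded. The proof interpolates a divergent orbit by a convex function. Periodic orbits were used in this way for the heavy ball method in [GTD]. Our orbit combines two modes of opposite curvature with frequency ratio $1:2$, an idea suggested by Cherry's instability example in Hamiltonian mechanics.

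Suppose that there is a sequence of pairs $(a,b)$, and of two-step updates with rates $1-\eta$ on $\mathcal P(a,b)$, such that $\eta/\chi\to\infty$.

*Step 1: the limiting form of $G$.* Put $\alpha=\alpha_0+\alpha_1$ and $\delta=2-\beta_0$. Then

$$(Q+kP)(1+w)=w^2+(\delta+k\alpha_0)w+(1+k)\alpha.$$

By (3.2), its zeros $w_1,w_2$ have negative real parts and satisfy $\eta\le|w_i|\le2$. Considering their products and sums for $k=-a,0,b$, we find

$$\eta^2\le\mu\alpha,\qquad\Lambda\alpha\le4,\qquad\delta>0,\qquad b|\alpha_0|\le4.$$

For $k=-a$ we also have

$$\delta-a\alpha_0=-\mu\alpha\Big(\frac1{w_1}+\frac1{w_2}\Big)\le\frac{2\mu\alpha}\eta.$$

In particular $\eta\le2\sqrt{\mu/\Lambda}$. Since $\eta/\chi\to\infty$, this forces $\mu\to0$ and $\Lambda\to\infty$, and then $\alpha\to0$. Furthermore,

$$\frac{|\alpha_0|}{\sqrt\alpha}\le\frac{4\sqrt\mu}{b\eta}\to0,\qquad0<\frac\delta{\sqrt\alpha}\le\frac{4\mu}{\eta\sqrt\Lambda}+\frac{|\alpha_0|}{\sqrt\alpha}\to0.$$

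Let $\tau=\sqrt{\alpha/2}$ and $z_j=e^{\tau(\sigma+ji)}$ for $j=1,2$, where $\sigma>0$ is fixed. It follows that

$$G(z_j)\to\frac2{2+(\sigma+ji)^2}.$$

Both limits have negative imaginary part. As $\sigma\to0$, they tend to $2$ and $-1$, respectively.

Put $k_1=-\frac34$, $k_2=2$ and $h_j=-1-k_jG(z_j)$. Fix a small $\sigma$, and then a sufficiently late member of the sequence. We obtain $a\ge\frac34$, $b\ge2$ and

$$0<-\operatorname{Im}h_1\le\operatorname{Re}h_1,\qquad\operatorname{Im}h_2>0,\qquad\operatorname{Re}h_2>0. \tag{3.3}$$

*Step 2: the cost.* Choose $r_1,r_2>0$ with $r_1^2\operatorname{Im}h_1=-1$ and $r_2^2\operatorname{Im}h_2=\frac12$. In $\mathbb C^2=\mathbb R^4$, with the real inner product, define for $n\in\mathbb Z$

$$y_n=(r_jz_j^n)_{j=1,2},\qquad v_n=(h_jr_jz_j^n)_{j=1,2},\qquad u_n=(G(z_j)r_jz_j^n)_{j=1,2}.$$

We claim that, for all integers $n$ and $l$,

$$\tfrac12(v_n,y_n)+\tfrac12(v_l,y_l)-(v_l,y_n)\ge0. \tag{3.4}$$

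A common shift of the indices multiplies the expression by a positive number, so we may take $l=0$. The expression then equals

$$\sum_{j=1}^2r_j^2\Big(\tfrac12\operatorname{Re}h_j\,|z_j^n-1|^2-\operatorname{Im}h_j\operatorname{Im}z_j^n\Big).$$

We have $\frac12|z_1^n-1|^2\ge e^{n\tau\sigma}(1-\cos n\tau)$. By (3.3), $r_1^2\operatorname{Re}h_1\ge1$ and $\operatorname{Re}h_2>0$. The sum is therefore at least

$$e^{n\tau\sigma}\big(1-\cos n\tau+\sin n\tau-\tfrac12\sin2n\tau\big)=e^{n\tau\sigma}(1-\cos n\tau)(1+\sin n\tau)\ge0.$$

This proves (3.4). Now let

$$\phi(u)=\sup_{l\in\mathbb Z}\big\{(v_l,u)-\tfrac12(v_l,y_l)\big\}.$$

Since $(v_l,y_l)$ is a fixed positive multiple of $|v_l|^2$, this convex function is finite, and hence continuous. Since $v_l\to0$ as $l\to-\infty$, we have $\phi\ge0=\phi(0)$. By (3.4), the supremum at $u=y_n$ is attained for $l=n$. Thus $v_n\in\partial\phi(y_n)$.

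*Step 3: divergence.* Consider (3.1) with this $\phi$ and with $J=\operatorname{diag}(k_1,k_2)$ on $\mathbb C^2$. The problem belongs to $\mathcal P(a,b)$, and its solution is $0$.

By construction $-Ju_n=y_n+v_n$, so $\operatorname{prox}_\phi(-Ju_n)=y_n$. The identity $QG=P$ gives

$$u_{n+1}=\alpha_0y_n+\alpha_1y_{n-1}+\beta_0u_n+\beta_1u_{n-1}.$$

Started at $(u_l,0)$ and $(u_{l+1},0)$, the method therefore generates the components $u_n$, $n\ge l$. Their norms are a positive multiple of $e^{n\tau\sigma}$. The starting values approach the solution as $l\to-\infty$, yet every such orbit is unbounded. This contradicts local convergence.

Combining this bound with the second part of Theorem 2.1 determines the order of the best two-step rate.

**Proposition 3.1.** *There is an absolute constant $c_0$ such that, for all $0\le a<1$ and $b\ge0$,*

$$\frac\chi{27}\le1-R_2(a,b)\le c_0\chi.$$

*For given $\kappa$, the smallest value of $\chi$ is $\kappa^{-3/4}$, attained when $(1-a)(1+b)=1$.*

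### 3.2 Arbitrary methods

Consider now any deterministic method which knows $F$ and $\mathcal C$ and learns about $E$ only by evaluating $(E,E')$ at points of its choice. Anderson acceleration and quasi-Newton methods are included. The classical construction of [NY, N] carries over as follows.

Let $\kappa>1$, $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\delta>0$. For an orthonormal sequence $e_1,e_2,\dots$ in $\ell^2$, and with $e_0=0$, define

$$Je_j=\frac{b-a}2e_j-\frac{a+b}4(e_{j-1}+e_{j+1}),\qquad\phi(u)=-\delta\,\frac{a+b}4(e_1,u).$$

Set $J=0$ on the orthogonal complement of the sequence. Then $-a\le J\le b$. Since $q+q^{-1}=2(\kappa+1)/(\kappa-1)$, the solution of (3.1) has the component

$$u^*=\delta\sum_{j\ge1}q^je_j.$$

Fix $e_1$, which determines $F$, and choose the other vectors as the method runs. When it announces its $n$th evaluation point, take $e_{n+1}$ orthogonal to $e_1,\dots,e_n$ and to the $u$-components of all evaluation points and approximations produced so far. The $n$th answer then depends only on $e_1,\dots,e_{n+1}$, so the construction is consistent. The approximation produced after $n$ answers has a $u$-component orthogonal to $e_{n+2}$, and its error is at least $\delta q^{n+2}$.

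For an update (2.2), the errors $u_n-u^*$ on this problem satisfy a linear recursion. A local rate would therefore hold for them from all starting values. We have proved:

**Proposition 3.2.** *Let $\kappa>1$. For every deterministic method as above and every $\delta>0$, there is a problem* (3.1) *in $\mathcal P(a,b)$, posed in $\ell^2\times\mathbb R$, on which the error after $n$ evaluations is at least $\delta q^{n+2}$ for all $n$. The norm of its solution tends to zero with $\delta$. Moreover, for every $m\ge3$,*

$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le R_m(a,b)\le\frac{9\sqrt\kappa-1}{9\sqrt\kappa+1}.$$

The best constant in place of $9$ remains open.

## 4 Application

**Application 4.1.** *(Sparse bilinear control)* Let $\Omega$ be a bounded domain of dimension at most three, let $y_d,g\in L^2(\Omega)$, and let $\gamma_1,u_b>0$ and $\gamma_2\ge0$. The following problem is a variant of [IK, Example 4.5] with control bounds:

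$$\begin{cases}\min\ \frac12|y-y_d|_{L^2}^2+\frac{\gamma_1}2|u|_{L^2}^2+\gamma_2|u|_{L^1}\\ \text{subject to }-\Delta y+uy=g,\quad y\in H_0^1(\Omega),\quad0\le u\le u_b.\end{cases}$$

Take $X=H_0^1(\Omega)\times L^2(\Omega)$ and $Y=H^{-1}(\Omega)$. The constraint is quadratic, so (H2) holds. We identify $\lambda^*$ with the adjoint state, which lies in $H_0^1(\Omega)\cap L^\infty(\Omega)$.

The operator $-\Delta+u^*$ is an isomorphism. Eliminating $y$ and $\lambda$ reduces (2.3) to a strongly monotone variational inequality for $u$, whose data depend affinely on the perturbation. This proves (H1).

For $h=(\delta y,\delta u)$, the forms in Remark 2.1 are

$$(Hh,h)=|\delta y|_{L^2}^2+\gamma_1|\delta u|_{L^2}^2,\qquad(Kh,h)=2\int_\Omega\lambda^*\,\delta y\,\delta u\,dx\le\frac{|\lambda^*|_{L^\infty}}{\sqrt{\gamma_1}}(Hh,h).$$

Assume the second order condition $H+K\ge\mu_0H$ on $\ker E'(x^*)$, with $0<\mu_0\le1$. By Remark 2.1, Theorem 2.1 applies for all

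$$1-\mu_0<a<1,\qquad b>|\lambda^*|_{L^\infty}/\sqrt{\gamma_1}.$$

No smallness of the adjoint state is required. Nor is any condition needed on the sets where the control vanishes or reaches its upper bound.
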